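# Prediction Intervals That Add Up: Online Conformal Width and the Interval Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid planners obtain a prediction interval for a substation by adding the intervals of its circuits. We ask how narrow the circuit intervals can be if their sums must keep long-run coverage $1-\alpha$ on arbitrary bounded data. We first show that a linear update, run separately on each circuit, turns any interval forecaster into intervals that are valid for every nonnegative weighted sum. Over $T$ periods, each circuit's total width is at most the forecaster's cumulative Winkler interval score plus $O(\sqrt T)$, whatever the number of circuits. Our main theorem is a converse. Consider any method that covers the total of one large, known substation. Suppose that its width guarantee is a sum of per-circuit terms, and is asymptotically optimal on one i.i.d. reference law from an explicit class. Then some forecaster has interval score at most that guarantee, up to $o(T)$, on every data sequence. For such methods, minimizing width subject to coverage is therefore the same problem as minimizing a proper scoring rule. The score is taken at level $\alpha$ for deterministic methods, and at level $2\alpha$ for randomized methods whose guarantees hold in expectation.

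## 1 Introduction

Forecasts of distributed energy adoption are used at several levels of a power grid. Equipment is reinforced circuit by circuit, while capacity is planned for whole substations. Zhou and Zhu (2024) formalized the resulting requirement: circuit intervals should have valid coverage, and so should their sums within each substation. Their method, Hierarchical Probabilistic Conformal Prediction (HPCP), calibrates the largest residual among the circuits of a substation. Its analysis assumes a known, fixed topology and stationary, strongly mixing residuals. They list nonstationary adoption and unknown or changing networks among its limitations.

A more basic question is how much width this requirement costs. HPCP is proved to be narrower than two related constructions, which leaves open what the best possible intervals look like. It is also unclear what the underlying forecaster should be trained to do. Conformal methods are judged by width subject to coverage, whereas forecasters are judged by proper scoring rules, and for a single series these criteria disagree.

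This paper shows that aggregation brings the two criteria together. We work with bounded outcomes that may be chosen adversarially, and measure coverage over time.

(*i*) *The interval score is sufficient* (Theorems 1 and 2). Any forecaster can be converted into intervals that are valid for all nonnegative weighted sums, with total width at most its interval score plus $O(\sqrt T)$. The conversion does not use the topology. A variant tolerates $o(T)$ changes of topology at a cost of $o(T)$ in misses and width.

(*ii*) *The interval score is necessary* (Theorem 3). Suppose that a method covers the total of many circuits and has a width guarantee that is a sum of per-circuit terms. If the guarantee is asymptotically optimal on a single admissible i.i.d. noise law, then on every sequence it is at least the score of one fixed forecaster, up to $o(T)$. The optimality condition cannot be dropped.

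(*iii*) *Knowing that circuits are independent does not remove the cost* (Theorem 4). For networks consisting mostly of reference noise, the deterministic lower bound persists without the per-circuit condition, provided a hidden topology may change adversarially every $\frac12\log_3K$ periods. Here $K$ is the number of circuits.

The main contribution is (*ii*). The obstacle is that a method can move its miscoverage between periods, in response to anything it has seen. We overcome this by placing a few circuits with an arbitrary law inside a substation of reference noise. The noise makes any such reallocation costly to second order, and the first-order contribution of the remaining circuits is exactly their optimal interval score.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 gives the algorithm, Section 5 the guarantees, and Section 6 a numerical illustration. Proofs are in the appendices.

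## 2 Related Works

Three lines of work are relevant: conformal prediction for aggregates, online conformal prediction, and the theory of scores and tail risk.

Besides HPCP, Principato et al. (2024) combine conformal prediction with forecast reconciliation on a known hierarchy, and Luo and Zhou (2025) calibrate intervals for sums over exchangeable groups. Both calibrate the aggregates directly, under i.i.d. or exchangeability assumptions. Here the aggregate interval must be the sum of the circuit intervals.

Online conformal prediction originates with Gibbs and Candès (2021), whose telescoping argument we use on a logarithmic scale. Ramalingam et al. (2025) and Liu et al. (2026) relate the coverage of a single series to forms of regret for the pinball loss. Our equivalence concerns width. Srinivas (2025) shows that, on adversarial data, one cannot in general keep the nominal coverage while matching the length of the best fixed interval. Our results identify a benchmark that can be matched.

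The interval score is due to Winkler (1972); see also Gneiting and Raftery (2007). The principle of maximizing sharpness subject to calibration is due to Gneiting et al. (2007), and Fissler et al. (2021) study the difficulty of eliciting shortest intervals. The optimal expected score is a difference of tail means (Rockafellar and Uryasev, 2002). Tail means are subadditive, and are known to describe the worst-case quantile of a large sum with given marginals (Embrechts et al., 2015). The deterministic half of our Lemma 2 is a version of that one-period argument.

The closest online result that we know is that of Chen et al. (2026), who control the empirical conditional value-at-risk of an adversarial loss sequence. By subadditivity, such control offers another route to aggregate coverage, although their subject is neither aggregation nor minimal width.

We borrow several further ideas. Bounding a nonnegative variable by a multiple of its past average is the idea behind conformal e-prediction (Vovk, 2025). The uniform multiplier in our randomized algorithm comes from the randomized Markov inequality (Ramdas and Manole, 2023). The matching adversary resembles the uniform strategy in Lotto games (Bell and Cover, 1980). Passing from stochastic to pathwise bounds by backward induction is standard in online learning (Foster et al., 2015).

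## 3 Problem Setup

Fix $\alpha\in(0,1/2)$ and consider $K$ circuits over $T$ periods. In period $t$, circuit $k$ reveals a context $x_{t,k}\in\mathcal X$, which may include the output of a fitted adoption model. A *method* then issues real endpoints $L_{t,k}\le U_{t,k}$, using all earlier data and all current contexts. Finally the outcomes $y_{t,k}\in[0,1]$ are revealed. Counts are brought to this range by dividing by a common upper bound.

The *record* of circuit $k$ is $s_k=(x_{t,k},y_{t,k})_{t\le T}$. For weights $w\in\mathbb R_+^K$, define

$$
\mathrm{err}_t(w)=\mathbf 1\{w^\top y_t\notin[w^\top L_t,\,w^\top U_t]\},\qquad W_k=\sum_{t=1}^T(U_{t,k}-L_{t,k}).
$$

Unit vectors correspond to circuits. Indicator vectors correspond to substations, or to nodes of any deeper hierarchy.

We treat two regimes together. In the *deterministic regime*, methods use no randomness. In the *randomized regime*, they may use a random seed, and guarantees are averaged over the seed with the data held fixed. Throughout,

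$$
\beta=\alpha/2,\qquad
\tau=\begin{cases}\alpha/2&\text{in the deterministic regime},\\ \alpha&\text{in the randomized regime}.\end{cases}
$$

**Definition 1.** A method is *valid for $w$ with slack $M\ge0$* if, for all data,

$$
\mathbb E\sum_{t=1}^T\mathrm{err}_t(w)\le\alpha T+M. \tag{1}
$$

A *width profile* is a bounded nonnegative function $\Phi$ of one record. A method *obeys* $\Phi$ if, for all data,

$$
\mathbb E\sum_{k=1}^K W_k\le\sum_{k=1}^K\Phi(s_k). \tag{2}
$$

A method is *local* if every circuit applies the same rule to its own record, possibly with a shared seed. A local method with bounded widths obeys the profile given by its own expected width. Definition 1 also allows methods that pool data across circuits. Our goal is to determine which profiles are compatible with validity.

**Example 1 (Circuits that take turns).** Let $\alpha=0.1$ and $K=10$. In each period exactly one circuit records an installation, in cyclic order. The interval $\{0\}$ covers each circuit in 90% of the periods. The summed interval is also $\{0\}$, and it never covers the total.

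We take $\mathcal X$ to be a standard Borel space, and methods to be measurable in their seed. Methods and profiles are assumed Borel in the data whenever they are integrated against a law that is not finitely supported.

## 4 Methodology

The algorithm has two parts: an arbitrary base forecast, and a pair of buffers that widen it.

### 4.1 Preliminaries: The Interval Score

The interval score of $[\ell,u]\subseteq[0,1]$ at miscoverage level $2\tau$ is

$$
S_\tau(\ell,u;y)=u-\ell+\frac{(\ell-y)_++(y-u)_+}{\tau}.
$$

It is convex in $(\ell,u)$ and lies in $[0,1/\tau]$. A *forecaster* $g$ maps the earlier record and current context of one circuit to such an interval. We write $S(g,s)$ for its cumulative score on the record $s$.

For a law $F$ on $[0,1]$, let $q_F(v)=F^{-1}(1-v)$ be its nonincreasing quantile function. Its upper and lower tail means are

$$
e_F^+(a)=\frac1a\int_0^a q_F(v)\,dv,\qquad e_F^-(a)=\frac1a\int_{1-a}^1q_F(v)\,dv,\qquad 0<a\le1.
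$$

The formula of Rockafellar and Uryasev (2002) states that $\min_u\{u+\mathbb E_F(Y-u)_+/\tau\}=e_F^+(\tau)$. Applying it to both tails gives

$$
D(F):=\min_{\ell\le u}\mathbb E_FS_\tau(\ell,u;Y)=e^+_F(\tau)-e^-_F(\tau). \tag{3}
$$

The minimum is attained at $[q_F(1-\tau),q_F(\tau)]$.

For a law $P$ of one record, let $F_t$ be the conditional law of $y_t$ given the earlier record and $x_t$. The smallest expected score under $P$ is

$$
S^*(P)=\mathbb E_P\sum_{t=1}^TD(F_t)\le T.
$$

### 4.2 Linear Buffer Conformal Prediction

Choose a step size $\eta\in(0,1]$ and a floor $\nu\ge0$, and set

$$
\rho=e^{-\eta\beta},\qquad G=\frac{e^\eta-1}{e^{\eta\beta}-1}.
$$

**Algorithm 1.** Initialize $B^+_{1,k}=B^-_{1,k}=\nu+G$. In each period $t$:

1. Set $R_t=1$ in the deterministic regime. In the randomized regime, draw a fresh $R_t\sim\mathrm{Uniform}(0,1)$, shared by all circuits.
2. Obtain base intervals $[\ell_{t,k},u_{t,k}]\subseteq[0,1]$ that do not depend on the multipliers $R_1,R_2,\dots$
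3. Issue $L_{t,k}=\ell_{t,k}-R_tB^-_{t,k}$ and $U_{t,k}=u_{t,k}+R_tB^+_{t,k}$.
4. Observe the exceedances $z^+_{t,k}=(y_{t,k}-u_{t,k})_+$ and $z^-_{t,k}=(\ell_{t,k}-y_{t,k})_+$, and update

$$
B^\pm_{t+1,k}=\rho B^\pm_{t,k}+(1-\rho)\big(\nu+Gz^\pm_{t,k}\big). \tag{4}
$$

Because (4) is linear, every weighted sum of buffers follows the same recursion. Whenever an aggregate exceeds its summed buffer, that buffer grows by a fixed factor. Every aggregate thus receives corrective feedback, although none is monitored.

## 5 Theoretical Guarantees

We first establish validity, then characterize the attainable widths, and finally treat hidden topologies.

### 5.1 Coverage Validity

**Theorem 1 (Validity).** *In either regime and for every $K$, Algorithm 1 has the following properties.*

*(a) For all data, all $w\in\mathbb R_+^K$ and all $n\le T$, we have $\mathbb E\sum_{t\le n}\mathrm{err}_t(w)\le\alpha n$.*

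*(b) Let $\nu>0$. For all data and every sequence $w_1,\dots,w_T\in\mathbb R_+^K$ that changes at most $N$ times,*

$$
\mathbb E\sum_{t=1}^T\mathrm{err}_t(w_t)\le\alpha T+\frac{2N}{\eta}\log\Big(1+\frac4{\alpha\nu}\Big).
$$

*(c) If the data are random and independent of the seed, and $(z_t^+,z_t^-)_{t\ge1}$ is strictly stationary, then $\mathbb P(\mathrm{err}_t(w)=1)\le\alpha$ for every fixed $t$ and $w\in\mathbb R_+^K$.*

In the deterministic regime, the weights in (a) and (b) may be chosen after all data have been seen. Part (c) gives the fixed-time circuit and substation coverage sought by Zhou and Zhu (2024). For bounded outcomes, it needs no mixing condition and no adjustment of the nominal level.

### 5.2 Prediction Efficiency

**Theorem 2 (The score is sufficient).** *For all data and every circuit $k$, Algorithm 1 satisfies*

$$
\mathbb EW_k\le(1+\eta)\sum_{t=1}^TS_\tau(\ell_{t,k},u_{t,k};y_{t,k})+2\nu T+\frac{20}{\eta\alpha^2}.
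$$

*In particular, with base forecaster $g$, $\nu=0$ and $\eta=T^{-1/2}$, it is a local method obeying the profile $S(g,\cdot)+21\sqrt T/\alpha^2$.*

The converse uses a reference noise. Let $F_0$ be a law on $[0,1]$ that is symmetric about a point $\mu$. Put

$$
\psi(a)=e^+_{F_0}(a)-\mu,\qquad D_0=D(F_0)=2\psi(\tau).
$$

Let $P_0$ be the law of a record with a constant context and i.i.d. outcomes from $F_0$.

**Assumption 1 (Reference noise).** There are $\sigma,\kappa>0$ such that, with $\lambda=2\sigma\tau/\alpha$,

$$
\psi(a)\ge\psi(\tau)-\sigma(a-\tau)+\kappa(a-\tau)^2\quad\text{for all }a\in(0,1],\qquad\text{and}\qquad D_0<(1-\alpha)\lambda .
$$

The first condition says that varying the miscoverage level over time does not pay on this noise. The second says that giving up on some periods does not pay either. The assumption concerns only the reference law, and places no restriction on the data.

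**Proposition 1.** *Assumption 1 holds in each of the following cases.*

*(a) Sparse noise: $F_0$ puts mass $p$ on each of $\mu\pm d$ and the rest on $\mu$, where $d>0$ and $0<p<\min(\tau/2,1-2\tau)$.*

*(b) Bell-shaped noise: $\mu=1/2$, $F_0$ has a continuous density on $[0,1]$ that is strictly decreasing on $[1/2,1]$, and*

$$
\frac{q_{F_0}(\tau)-\mu}{\psi(\tau)}<\frac{1-2\alpha}{1-\alpha}.
$$

Case (a) is available for every $\alpha<1/2$. At $\alpha=0.1$, case (b) includes truncated Gaussians of small variance in both regimes. From now on, $C$ denotes a constant depending only on $\alpha$, $F_0$, $\sigma$ and $\kappa$.

**Theorem 3 (The score is necessary).** *Suppose Assumption 1 holds. In either regime, consider a method on $K\ge2$ circuits that obeys $\Phi$ and is valid with slack $M$ for the single weight vector $w=\mathbf 1$. Let*

$$
\Delta=\Big(\frac{\mathbb E_{P_0}\Phi}{T}-D_0\Big)_++\frac MT+\sqrt{\frac{\log K}{K}}.
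$$

*(a) On the reference noise, $\mathbb E_{P_0}\Phi\ge TD_0-\lambda M-CT\sqrt{\log K/K}$.*

*(b) For every law $P$ of a record, $\mathbb E_P\Phi\ge S^*(P)-CT\sqrt\Delta$.*

*(c) There is a forecaster $g$, depending only on $\Phi$ and $\tau$, such that*

$$
S(g,s)\le\Phi(s)+CT\sqrt\Delta\qquad\text{for every record }s.
$$

By (a) and Theorem 2, $D_0$ is the optimal per-period value of a profile on the reference noise, as $K,T\to\infty$. We therefore call a sequence of profiles *efficient on the reference noise* if $\mathbb E_{P_0}\Phi_T\le TD_0+o(T)$.

**Corollary 1 (Equivalence).** *Let $F_0$ be finitely supported and satisfy Assumption 1, and let $(\Phi_T)$ be efficient on the reference noise. In either regime the following are equivalent, with all $o(T)$ terms uniform over the data.*

*(i) For some $K_T\to\infty$, there are methods on $K_T$ circuits that obey $\Phi_T+o(T)$ and are valid for $w=\mathbf 1$ with slack $o(T)$.*

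*(ii) There are forecasters $g_T$ with $S(g_T,\cdot)\le\Phi_T+o(T)$.*

*(iii) There are local methods that obey $\Phi_T+o(T)$ and are valid with zero slack for every $K$ and every $w\in\mathbb R_+^K$.*

Theorem 3(c) gives (i)⇒(ii), Theorems 1 and 2 give (ii)⇒(iii), and (iii)⇒(i) is immediate. Finite support serves only to avoid measurability requirements on $g_T$.

Three consequences follow for profiles that are efficient on the reference noise.

*Knowing the topology has no first-order value.* A profile that can be attained for one large known substation can be attained for all aggregates at once, without communication between circuits beyond the shared seed.

*The shortest intervals yield optimal forecasts.* The smallest attainable $\mathbb E_P\Phi_T$ is $S^*(P)+o(T)$, for every $P$. To attain it, combine the optimal forecasters for $P$ and $P_0$ by exponential weighting, which costs $O(\sqrt T)$ in score (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), and apply Theorem 2. Conversely, suppose a profile attains this value under a discrete $P$. Then the forecaster of Theorem 3(c) scores within $o(T)$ of the true conditional quantiles in expectation.

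*Width is learnable exactly when the score is.* Let $\mathcal G$ be a class of forecasters that contains the constant ones. By (3), the profile $\inf_{g\in\mathcal G}S(g,\cdot)$ is automatically efficient on the reference noise. Valid intervals can therefore match it up to $o(T)$ if and only if $\mathcal G$ admits sublinear regret in interval score.

**Remark 1 (The efficiency condition is needed).** Take sparse reference noise, an even $T$, the base interval $\{\mu\}$ and a small $\gamma>0$. Run separate copies of Algorithm 1 on odd and even periods, at levels $\alpha(1+\gamma)$ and $\alpha(1-\gamma)$. This method is valid with zero slack. By Theorem 2, its width per period under $P_0$ is at most $D_0/(1-\gamma^2)+o(1)$.

Now let $P$ have reference noise in odd periods and outcome $\mu$ in even periods. The width per period is at most $D_0/(2+2\gamma)+o(1)$, whereas $S^*(P)/T=D_0/2$. A loss of order $\gamma^2$ on the noise thus buys a gain of order $\gamma$ elsewhere. So the condition cannot be removed, and the square-root dependence on the first term of $\Delta$ is sharp.

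**Remark 2 (Aggregation is needed).** For a single series, a deterministic method can have adversarial long-run coverage and converge to the population quantile on i.i.d. data (Angelopoulos et al., 2024). On bell-shaped noise its limiting width is strictly smaller than $D_0$.

### 5.3 Hidden and Changing Topologies

The proof of Theorem 3 uses dependence between circuits. The next result allows the method to know that the circuits are independent, and does not assume (2).

**Theorem 4.** *Work in the deterministic regime under Assumption 1. Let the circuits be independent, with $\epsilon K$ of them following a law $P$ and the others following $P_0$. Consider any method with endpoints in $[-A,A]$, where $A\ge1$. Divide time into consecutive blocks of $h\le T$ periods, and suppose that*

$$
\mathbb E\max_{(\Gamma_t)}\sum_{t=1}^T\mathrm{err}_t(\mathbf 1_{\Gamma_t})\le\alpha T+M,
$$

*where the maximum is over sequences of sets of circuits that are constant within blocks. Then, with $\theta=3Ah\sqrt{3^h/K}$,*

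$$
\frac1K\,\mathbb E\sum_kW_k\ge(1-\epsilon)TD_0+\epsilon S^*(P)-\lambda M-CT\big(\epsilon^2+\sqrt\theta\big).
$$

For comparison, run Algorithm 1 on the true conditional quantiles, with $h\ge2$, $\nu=1/h$ and $\eta=\sqrt{\log h/h}$. By Theorems 1(b) and 2, it meets the hypothesis with $M=O(T\eta)$ and $A=2+4/\alpha$. Its average width is at most $(1-\epsilon)TD_0+\epsilon S^*(P)+O(T\eta)$. If $h\to\infty$ and $h\le\frac12\log_3K$, the two bounds agree up to $O(\epsilon^2)+o(1)$ per period.

## 6 Numerical Studies

We illustrate the size of the effects by evaluating formulas; no simulation is involved. Take $\alpha=0.1$ and independent standard Gaussian errors, understood as a limit of truncated and rescaled ones. The table gives limiting average half-widths for a substation of $K$ circuits. The sibling maximum is the HPCP score with a constant zero predictor, so its limit is the 0.9-quantile of the largest of $K$ absolute errors. Algorithm 1 uses the true quantiles as its base, so its limit is the Gaussian upper tail mean at level $\tau$.

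| Method | $K=2$ | $K=5$ | $K=20$ | $K=245$ |
|---|---|---|---|---|
| Marginal quantile (no distribution-free guarantee for sums) | 1.64 | 1.64 | 1.64 | 1.64 |
| Sibling maximum | 1.95 | 2.31 | 2.79 | 3.52 |
| Algorithm 1, deterministic | 2.06 | 2.06 | 2.06 | 2.06 |
| Algorithm 1, randomized | 1.75 | 1.75 | 1.75 | 1.75 |

In this example, validity for every aggregate on every data sequence costs about 25% in width without randomization, and about 7% with it.

## 7 Conclusion

For bounded online data, any cumulative interval score can be realized, up to $O(\sqrt T)$, as a width guarantee for intervals that remain valid under all nonnegative aggregation. Among per-circuit guarantees that are efficient on one reference noise, nothing better is possible for large substations. Under these conditions, the interval score is the right training objective for the underlying forecaster.

The results have three limitations. (*i*) They concern long horizons: the start-up term in Theorem 2 can dominate on short monthly series. (*ii*) The forecaster in Theorem 3(c) is obtained by backward induction and need not be efficiently computable. (*iii*) We treat nonnegative weighted sums, and hence monotone functions of such sums, but not general nonlinear aggregation.

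## References

Angelopoulos, A. N., Barber, R. F. and Bates, S. (2024). Online conformal prediction with decaying step sizes. *ICML*.

Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. *Mathematics of Operations Research* 5.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chen, C., Shen, J., Deng, Z. and Lei, L. (2026). Adversarially robust control of conditional value-at-risk via Rockafellar–Uryasev conformal inference. arXiv:2606.00320.

Embrechts, P., Wang, B. and Wang, R. (2015). Aggregation-robustness and model uncertainty of regulatory risk measures. *Finance and Stochastics* 19.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39.

Fissler, T., Frongillo, R., Hlavinová, J. and Rudloff, B. (2021). Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. *Electronic Journal of Statistics* 15.

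Foster, D. J., Rakhlin, A. and Sridharan, K. (2015). Adaptive online learning. *NeurIPS*.

Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.

Gneiting, T., Balabdaoui, F. and Raftery, A. E. (2007). Probabilistic forecasts, calibration and sharpness. *JRSS B* 69.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA* 102.

Liu, T., Dobriban, E. and Orabona, F. (2026). Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168.

Luo, R. and Zhou, Z. (2025). Conformalized interval arithmetic with symmetric calibration. *AAAI*. arXiv:2408.10939.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Principato, G., Stoltz, G., Amara-Ouali, Y., Goude, Y., Hamrouche, B. and Poggi, J.-M. (2024). Conformal prediction for hierarchical data. arXiv:2411.13479.

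Ramalingam, R., Kiyani, S. and Roth, A. (2025). The relationship between no-regret learning and online conformal prediction. *ICML*.

Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26.

Srinivas, V. (2025). Online conformal prediction with efficiency guarantees. arXiv:2507.02496.

Vovk, V. (2025). Conformal e-prediction. *Pattern Recognition*.

Winkler, R. L. (1972). A decision-theoretic approach to interval estimation. *JASA* 67.

Zhou, W. and Zhu, S. (2024). Hierarchical probabilistic conformal prediction for distributed energy resources adoption. arXiv:2411.12193.

## Appendix A: Proofs of Theorems 1 and 2

Since $e^\eta-1\le\eta+\eta^2$ and $e^{\eta\beta}-1\ge\eta\beta$, we have

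$$
G\le\frac{1+\eta}{\beta}\le\frac4\alpha,\qquad (1-\rho)G=\rho(e^\eta-1). \tag{5}
$$

Exceedances lie in $[0,1]$. By induction, every buffer is positive and lies in $[\nu,\nu+G]$.

**Proof of Theorem 1.** The weight $w=0$ is never missed, so fix $w\ne0$. For either sign, put

$$
H_t=w^\top B_t^\pm,\qquad \pi_t^\pm=\min\{1,\;w^\top z^\pm_t/H_t\}.
$$

A miss on the corresponding side implies $w^\top z_t^\pm>R_tH_t$. In both regimes this event has probability at most $\pi_t^\pm$ over the seed. Hence

$$
\mathbb E\,\mathrm{err}_t(w)\le\pi_t^++\pi_t^-. \tag{6}
$$

By (4), (5) and the convexity of $x\mapsto e^{\eta x}$ on $[0,1]$,

$$
H_{t+1}\ge\rho H_t\big(1+(e^\eta-1)\pi^\pm_t\big)\ge H_t\,e^{\eta(\pi_t^\pm-\beta)}.
$$

Taking logarithms and summing gives

$$
\sum_{t=m}^n(\pi_t^\pm-\beta)\le\frac1\eta\log\frac{H_{n+1}}{H_m}. \tag{7}
$$

For $m=1$ the right side is nonpositive, because the buffers start at their largest possible value. With (6), this proves (a).

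For any $m$, the right side of (7) is at most $\eta^{-1}\log(1+G/\nu)$. Apply (a) to the first stretch on which $w_t$ is constant, and this bound to both signs on each later stretch. With (5), this proves (b).

For (c), let $H'_{t+1}$ be the aggregated buffer obtained by restarting the algorithm in period 2. Since $H_2\le H_1=H_2'$ and the recursion is monotone, $H_{t+1}\le H'_{t+1}$. By stationarity, $(H'_{t+1},z^\pm_{t+1})$ has the law of $(H_t,z^\pm_t)$. Thus $\mathbb E\pi^\pm_t$ is nondecreasing in $t$. By (7), all running averages of this infinite sequence are at most $\beta$, so every term is at most $\beta$. Now apply (6). ∎

**Proof of Theorem 2.** Sum (4) over $t\le T$ and use $B^\pm_{1,k}-B^\pm_{T+1,k}\le G$ to obtain

$$
\sum_{t\le T}B^\pm_{t,k}\le\nu T+G\sum_{t\le T}z^\pm_{t,k}+\frac G{1-\rho}.
$$

In both regimes $\mathbb ER_t=\beta/\tau\le1$, so $G\,\mathbb ER_t\le(1+\eta)/\tau$. Since $\eta\beta\le1/4$,

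$$
\frac{2G}{1-\rho}\le\frac4\beta\Big(1+\frac1{\eta\beta}\Big)\le\frac5{\eta\beta^2}=\frac{20}{\eta\alpha^2}.
$$

Adding the base widths proves the first claim. The second follows because the cumulative score is at most $T/\tau\le T/\alpha^2$. ∎

## Appendix B: Proof of Theorem 3

We first prove two one-period lemmas. Consider a finite list of laws on $[0,1]$, of which all but a designated fraction $\epsilon$ equal $F_0$. Let $m^\pm(a)$ be the averages of their tail means, and let $\bar D=m^+(\tau)-m^-(\tau)$ be the average of their values $D(F)$.

**Lemma 1 (Perturbing the noise).** *There is a constant $C_1$ such that, for every such list, the numbers $c^\pm=m^\pm(\tau)\pm(\sigma\tau-C_1\epsilon^2)$ satisfy*

$$
m^+(a)\ge c^+-\sigma a,\qquad m^-(a)\le c^-+\sigma a\qquad(0<a\le1), \tag{8}
$$

$$
c^+-c^-=\bar D+\lambda\alpha-2C_1\epsilon^2\le\lambda. \tag{9}
$$

*Proof.* For $a<a'$, the tail mean $e_F^\pm(a')$ is a convex combination of $e_F^\pm(a)$, with weight $a/a'$, and a number in $[0,1]$. Hence $|e^\pm_F(a)-e^\pm_F(\tau)|\le|a-\tau|/\tau$ for every $F$.

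Write $r=|a-\tau|\le1$ and $\Lambda=\kappa+\sigma+1/\tau$. Use Assumption 1 for the reference laws and the last bound for the others:

$$
m^+(a)-m^+(\tau)+\sigma(a-\tau)\ge(1-\epsilon)\kappa r^2-\epsilon(\sigma+1/\tau)r\ge\kappa r^2-\epsilon\Lambda r\ge-\frac{\Lambda^2\epsilon^2}{4\kappa}.
$$

The lower tail is handled in the same way, by the symmetry of $F_0$. So (8) holds whenever $C_1\ge\Lambda^2/(4\kappa)$.

The equality in (9) follows from $2\sigma\tau=\lambda\alpha$. Since $\bar D\le D_0+\epsilon$,

$$
c^+-c^-\le D_0+\lambda\alpha+\frac1{8C_1}.
$$

By Assumption 1, this is at most $\lambda$ once $C_1$ is large enough. ∎

Given an interval $[L,U]$ and a margin $\delta>0$, define

$$
a=\frac{(c^+-U-\delta)_+}{\lambda},\qquad b=\frac{(L-\delta-c^-)_+}{\lambda}, \tag{10}
$$

and divide both by $a+b$ if that sum exceeds one. Then

$$
a>0\implies c^+-\lambda a\ge U+\delta,\qquad b>0\implies c^-+\lambda b\le L-\delta. \tag{11}
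$$

Moreover $\lambda(a+b)\ge c^+-c^--(U-L)-2\delta$. This follows from (10) if no rescaling took place, and from the inequality in (9) otherwise. Therefore

$$
U-L+\lambda(a+b-\alpha)\ge\bar D-2C_1\epsilon^2-2\delta. \tag{12}
$$

**Lemma 2 (Common shocks).** *Let the list be $F_1,\dots,F_K$ with $K\ge2$, and let $\delta=\sqrt{\log K/K}$. For every interval $[L,U]$ there is a coupling of $Y_k\sim F_k$ whose average $\bar Y$ satisfies*

$$
U-L+\lambda\big(\mathbb P(\bar Y\notin[L,U])-\alpha\big)\ge\bar D-2C_1\epsilon^2-(2+3\lambda)\delta. \tag{13}
$$

*In the randomized regime, a single coupling works for all intervals.*

*Proof.* We set $Y_k=q_{F_k}(V_k)$, where the ranks $V_k$ are uniform on $(0,1)$ and are conditionally independent given a common shock. Call a value of the shock *decisive* if the conditional mean of $\bar Y$ is at least $U+\delta$ or at most $L-\delta$. Given a decisive shock, Hoeffding's inequality shows that $\bar Y\in[L,U]$ with probability at most $e^{-2K\delta^2}=K^{-2}$. Note that $1/K\le\delta$. By (12), it therefore suffices to make the shock decisive with probability at least $a+b-2/K$.

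*Deterministic regime.* Here $\lambda=\sigma$. The shock selects one of $(0,a)$, $(a,1-b)$ and $(1-b,1)$, with probability equal to its length. The ranks are then drawn independently and uniformly from the selected interval. The first choice gives conditional mean $m^+(a)$, and the third gives $m^-(b)$. By (8) and (11), each is decisive whenever it has positive probability.

*Randomized regime.* Here $\lambda=2\sigma$. Divide $(0,1)$ into $K$ equal cells, and let $v_i$ be the mean of $K^{-1}\sum_kq_{F_k}$ over cell $i$. Then $v_1\ge\dots\ge v_K$. Put

$$
r_i^+=c^+-\frac{\lambda i}K,\qquad r_i^-=c^-+\frac{\lambda(K+1-i)}K.
$$

Both sequences decrease in $i$, and $r_i^+\le r_i^-$ by (9). By (8),

$$
\sum_{i\le j}v_i=j\,m^+(j/K)\ge jc^+-\frac{\lambda j^2}{2K}.
$$

This and the corresponding bound for the lower tail give

$$
\sum_{i\le j}v_i\ge\sum_{i\le j}r^+_i,\qquad \sum_{i>j}v_i\le\sum_{i>j}r_i^-\qquad(0\le j\le K). \tag{14}
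$$

For $\xi\in\mathbb R$, let $\zeta_i$ be the point of $[r_i^+,r_i^-]$ nearest to $\xi$. By (14) and continuity, we can choose $\xi$ so that $\sum_i\zeta_i=\sum_iv_i$. The sequence $\zeta$ is nonincreasing. For some $0\le j_1\le j_2\le K$, it equals $r_i^+$ for $i\le j_1$, equals $\xi$ for $j_1<i\le j_2$, and equals $r_i^-$ for $i>j_2$.

By (14), the partial sums $\sum_{i\le j}(v_i-\zeta_i)$ are nonnegative for $j\le j_1$ and for $j\ge j_2$. Between these indices they are concave in $j$, so they are nonnegative there too. Thus $v$ majorizes $\zeta$. By the Hardy–Littlewood–Pólya theorem (Marshall et al., 2011, Theorem 2.B.2), $\zeta=Qv$ for some doubly stochastic matrix $Q$. We take the one of least Frobenius norm, which is a Borel function of $(v,\zeta)$.

Let the shock $I$ be uniform on $\{1,\dots,K\}$. Given $I$, each circuit independently selects cell $j$ with probability $Q_{Ij}$ and draws its rank uniformly from that cell. The columns of $Q$ sum to one, so each rank is uniform. Also $\mathbb E[\bar Y\mid I]=\zeta_I$. The construction does not involve $[L,U]$.

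By (11), every $i\le Ka$ has $\zeta_i\ge r_i^+\ge U+\delta$. Likewise, every $i$ with $K+1-i\le Kb$ has $\zeta_i\le r_i^-\le L-\delta$. These two sets of indices are disjoint, and together they have at least $K(a+b)-2$ elements. ∎

**Proof of Theorem 3(a) and (b).** Let $\epsilon K\in\{0,\dots,K\}$. Assign the law $P$ to $\epsilon K$ circuits and $P_0$ to the rest, and generate data one period at a time.

In period $t$, the circuits independently draw their contexts from their assigned laws, each given its own earlier record. Let $F_{t,k}$ be the conditional law of the next outcome that the assigned law prescribes. Draw the outcomes from the coupling of Lemma 2 for $F_{t,1},\dots,F_{t,K}$. In the deterministic regime, use the coupling for the method's average interval

$$
\Big[\frac1K\sum_kL_{t,k},\ \frac1K\sum_kU_{t,k}\Big].
$$

In the randomized regime, use the coupling that works for all intervals. The data are then independent of the seed.

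Given the past of the whole network, each circuit evolves according to the transition laws assigned to it. Its record therefore has law $P$ or $P_0$, as assigned. In both regimes, (1) and (2) may be integrated over these data.

Apply (13) conditionally on the past, the current contexts and the seed. Take expectations, sum over $t$, and use (1) and (2):

$$
(1-\epsilon)\big(\mathbb E_{P_0}\Phi-TD_0\big)+\epsilon\big(\mathbb E_P\Phi-S^*(P)\big)+\lambda M\ge-T\big(2C_1\epsilon^2+(2+3\lambda)\delta\big).
$$

Taking $\epsilon=0$ gives (a). For $\epsilon>0$ we obtain

$$
S^*(P)-\mathbb E_P\Phi\le CT\Big(\frac\Delta\epsilon+\epsilon\Big).
$$

If $\Delta\le1$, take $\epsilon=\lceil K\sqrt\Delta\rceil/K$. This lies in $[\sqrt\Delta,2\sqrt\Delta]$, because $\sqrt\Delta\ge1/K$, and (b) follows. If $\Delta>1$, then (b) holds because $S^*(P)\le T$ and $\Phi\ge0$.

**Proof of Theorem 3(c).** Define bounded functions on partial records by $\mathcal V_T=-\Phi$ and

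$$
\mathcal V_{t-1}(s)=\sup_{x}\ \min_{0\le\ell\le u\le1}\ \sup_{y}\ \big\{S_\tau(\ell,u;y)+\mathcal V_t(s,x,y)\big\}.
$$

The inner supremum is Lipschitz in $(\ell,u)$, so the minimum is attained. Let $g$ issue a minimizer for the observed $(s,x)$. Telescoping shows that $S(g,s)-\Phi(s)\le\mathcal V_0$ for every full record $s$.

The supremum over $y$ equals the supremum of expectations over finitely supported laws $F$. The resulting objective is affine in $F$, and is convex and continuous in $(\ell,u)$, which ranges over a compact convex set. Under these conditions the minimum and supremum may be exchanged (Fan, 1953). By (3),

$$
\mathcal V_{t-1}(s)=\sup_{x,F}\big\{D(F)+\mathbb E_{Y\sim F}\mathcal V_t(s,x,Y)\big\}.
$$

Fix $\gamma>0$. Starting from the empty record, choose at each reachable partial record a pair $(x,F)$ within $\gamma$ of this supremum. These choices define a finitely supported law $P$ with

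$$
\mathcal V_0\le S^*(P)-\mathbb E_P\Phi+T\gamma.
$$

Apply (b) and let $\gamma\to0$ to obtain $\mathcal V_0\le CT\sqrt\Delta$. ∎

## Appendix C: Proof of Theorem 4

The idea is to select, in hindsight, a set of circuits that behave as if they shared the shocks of Lemma 2. We may assume $\theta\le1$, since otherwise the claimed lower bound is nonpositive for $C\ge1$. Set $\delta=\sqrt\theta$.

Write $y_{t,k}=q_{F_{t,k}}(V_{t,k})$. Here the ranks of period $t$ are i.i.d. uniform and independent of $\mathcal F_t$, the information available just before the outcomes of period $t$.

**Partitions.** At the start of each block, put all circuits in one group. In period $t$, apply Lemma 1 and (10) to each nonempty group $\Gamma$. Use its laws $F_{t,k}$, its fraction $\epsilon_\Gamma$ of circuits assigned to $P$, and its average interval. Split $\Gamma$ into three children, according to whether $V_{t,k}$ lies in $(0,a)$, $(a,1-b)$ or $(1-b,1)$. There are never more than $3^h$ children in total.

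Let $J$ be an independent, uniformly chosen circuit. Let $\Gamma^*$ be the group containing $J$ at the end of the block.

**Averages change little under a split.** Let $Z_k$ be a function of $\mathcal F_t$ and $V_{t,k}$, with values in a fixed interval of length $3A$. Consider a child $\Gamma'$ of $\Gamma$, defined by a rank interval $E$ of length $p>0$, and put

$$
\bar z(\Gamma')=\frac1{|\Gamma|}\sum_{k\in\Gamma}\mathbb E[Z_k\mid\mathcal F_t,\ V_{t,k}\in E].
$$

Given $\mathcal F_t$, the sum $\sum_{k\in\Gamma}\mathbf 1\{V_{t,k}\in E\}(Z_k-\bar z(\Gamma'))$ has independent terms, mean zero, and variance at most $9A^2p|\Gamma|$. The numbers $p|\Gamma|$ add up to $K$ over all children. For the child $\Gamma'$ containing $J$, the Cauchy–Schwarz inequality therefore gives

$$
\mathbb E\Big|\frac1{|\Gamma'|}\sum_{k\in\Gamma'}Z_k-\bar z(\Gamma')\Big|\le\frac{3A}{K}\,\mathbb E\sum_{\text{children}}\sqrt{p|\Gamma|}\le3A\sqrt{\frac{3^h}K}=\frac\theta h. \tag{15}
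$$

If the $Z_k$ are $\mathcal F_t$-measurable, then $\bar z(\Gamma')$ is simply their average over the parent group.

**Misses.** Fix $t$. Let $\Gamma$ be the group containing $J$ before the split in period $t$, and let $a,b$ be its values from (10). Take $Z_k=y_{t,k}-U_{t,k}$.

Given $\mathcal F_t$ and $J$, the circuit $J$ enters the first child with probability $a$. In that case $\bar z\ge\delta$, by (8) and (11). Apply (15) to these $Z_k$ in period $t$ and in each later period of the block. The average of $Z_k$ over $\Gamma^*$ then differs from $\bar z$ by at most $\theta$ in expected absolute value. By Markov's inequality, the probability that $J$ enters the first child and $\Gamma^*$ is covered in period $t$ is at most $\theta/\delta$.

The third child is treated in the same way, with $Z_k=L_{t,k}-y_{t,k}$. Hence

$$
\mathbb E\,\mathrm{err}_t(\mathbf 1_{\Gamma^*})\ge\mathbb E(a+b)-2\sqrt\theta.
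$$

**Conclusion.** Applying (15) to the indicators of being assigned to $P$ gives $\mathbb E|\epsilon_\Gamma-\epsilon|\le\theta$. Thus $\mathbb E\epsilon_\Gamma^2\le2\epsilon^2+2\theta$.

Since $J$ is uniform, an average over its group has the same expectation as the average over the network. Taking expectations in (12) gives

$$
\frac1K\sum_k\mathbb E(U_{t,k}-L_{t,k})+\lambda\big(\mathbb E\,\mathrm{err}_t(\mathbf 1_{\Gamma^*})-\alpha\big)\ge\frac1K\sum_k\mathbb ED(F_{t,k})-C\big(\epsilon^2+\sqrt\theta\big).
$$

The sets $\Gamma^*$ are constant within blocks, so their expected total number of misses is at most $\alpha T+M$. Summing over $t$ completes the proof. ∎

## Appendix D: Proof of Proposition 1

Take $\sigma=-\psi'(\tau)$, and extend $\psi$ continuously to $0$. By compactness, a suitable $\kappa$ exists if $\psi''(\tau)>0$ and $\psi$ lies strictly above its tangent at $\tau$ on $[0,1]\setminus\{\tau\}$.

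**(a)** Here $\psi(a)=d\min\{1,\,p/a,\,(1-a)/a\}$ and $\sigma=dp/\tau^2$. The tangent is $dp(2\tau-a)/\tau^2$.

On $[p,1-p]$, which contains $\tau$ in its interior, $\psi$ exceeds the tangent by $dp(a-\tau)^2/(a\tau^2)$. On $[0,p]$ it exceeds it by at least $d(1-2p/\tau)>0$. On $[1-p,1]$ the tangent is negative and $\psi\ge0$. Finally $\lambda=D_0/\alpha$, so $D_0<(1-\alpha)\lambda$ because $\alpha<1/2$.

**(b)** Put $\tilde q=q_{F_0}-\mu$. The condition on the density makes $\tilde q$ strictly convex on $[0,1/2]$ and continuously differentiable on $(0,1/2)$. Hence $\psi(a)=\int_0^1\tilde q(av)\,dv$ is strictly convex on $[0,1/2]$.

We have $\psi'=(\tilde q-\psi)/a$ and $\psi''=(\tilde q'-2\psi')/a$. Strict convexity of $\tilde q$ gives $\psi(\tau)>\tilde q(\tau)-\tau\tilde q'(\tau)/2$, which is equivalent to $\psi''(\tau)>0$.

Next, $\lambda=2(\psi(\tau)-\tilde q(\tau))/\alpha$. The ratio condition in (b) is therefore exactly $D_0<(1-\alpha)\lambda$.

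Write the tangent as $\sigma(a_0-a)$, where $a_0=\tau+\psi(\tau)/\sigma$. The inequality $D_0<(1-\alpha)\lambda$ gives $a_0<\tau/\alpha\le1$. For $a\in(1/2,1]$, the symmetry of $F_0$ and the tangent bound at $1-a$ yield

$$
a\psi(a)=(1-a)\psi(1-a)\ge(1-a)\sigma(a_0-1+a)=a\sigma(a_0-a)+\sigma(1-a_0)(2a-1).
$$

The last term is positive, so $\psi$ lies strictly above its tangent on $(1/2,1]$ as well. ∎
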